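# Uniform Convergence Rates of Nearest Neighbor Density Estimates under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

Let $f$ be a probability density on $R^d$, and let $X_1,X_2,\dots$ be points of $R^d$, random or not. Write $F_n$ for the empirical measure of the first $n$ points, $B(x,\rho)$ for a closed Euclidean ball, $|B|$ for its volume, and $v=|B(0,1)|$. Given $k=k_n\in\{1,\dots,n\}$, let $a_n(x)$ be the distance from $x$ to the $k$-th nearest of $X_1,\dots,X_n$. The estimate of Loftsgaarden and Quesenberry [1] and its uniform error are

$$\hat f_n(x)=\frac{k_n}{nv\,a_n(x)^d},\qquad \Delta_n=\sup_x|\hat f_n(x)-f(x)|. \tag{1}$$

For $0<\delta\le1$, let $\mathscr F_\delta$ consist of the densities that are Lipschitz of order $\delta$ on $R^d$. Each of them is bounded. All rate exponents below have the form

$$\gamma(\kappa)=\frac1{1+d/\delta+\kappa}. \tag{2}$$

For independent samples from $f$, uniform consistency was proved by Devroye and Wagner [2], and the following is known about rates.

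1. For $d=1$, Chen [3] obtained the exponent $\gamma(2)=\delta/(d+3\delta)$ for every $f\in\mathscr F_\delta$, and constructed a density for which no choice of $k_n$ gives a larger exponent. He noted that his method extends to $d>1$.

2. Faster rates are available under further assumptions, for example that the derivatives of $f$ decay together with $f$. See Zhao and Lai [4].

3. The minimax exponent among all estimates is $\gamma(1)=\delta/(d+2\delta)$, and kernel estimates attain it [5].

Chen's example uses independence to rule out small values of $k_n$. One may therefore hope to do better with stratified, repulsive or deterministic samples. Gains of this kind are known for the mean integrated squared error of kernel estimates [6]. We ask how far any choice of the points can improve (1), and for nondecreasing $k_n$ we find the exact exponent.

The lower bounds concern any fixed $f\in\mathscr F_\delta$ with two features taken from Chen's example:

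a. $f(x)=|x|^\delta$ in a neighborhood of the origin;

b. $f=1$ on some open ball $U$.

Such densities exist, and they may have compact support.

**Theorem 1** Let $d\ge1$, $0<\delta\le1$ and

$$\gamma=\gamma\Big(2-\frac2{d+1}\Big)=\frac{\delta}{d+3\delta-2\delta/(d+1)}. \tag{3}$$

(i) Take the nondecreasing sequence $k_n=\lceil n(\log n/n)^{\gamma(1+d/\delta)}\rceil$, $n\ge2$. For every $f\in\mathscr F_\delta$ there is a strictly stationary sequence with marginal density $f$ such that
$$\Delta_n=O\big((\log n/n)^\gamma\big)\quad a.s.$$

(ii) If $f\in\mathscr F_\delta$ satisfies a and b, there is $c>0$ such that, for every sequence of points and every nondecreasing sequence $k_n$,
$$\limsup_{n\to\infty}n^\gamma\Delta_n\ge c.$$

Part (ii) is deterministic. It covers every kind of dependence, and even points placed by someone who knows $f$. For $d=1$ the proof gives $\Delta_n\ge cn^{-\gamma}$ for all $n$ and $k_n$. The next two theorems concern unrestricted $k_n$ in higher dimensions.

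**Theorem 2** Let $d\ge2$, and let $f\in\mathscr F_\delta$ satisfy a and b. Suppose that $0<\kappa<2-4/(d+3)$ if $d\not\equiv1\pmod 8$, and that $0<\kappa<2-4/(d+1)$ otherwise. There is $c>0$ such that $\Delta_n\ge cn^{-\gamma(\kappa)}$ for all $n$, all $k_n$ and all $X_1,\dots,X_n$.

**Theorem 3** Let $d\in\{5,9,13,\dots\}$ and $\kappa_*=2-\frac2{d+1}-\frac2{d^2(d+1)}$. For every compactly supported $f\in\mathscr F_\delta$ there are a sequence of points and a sequence $k_n$, not monotone, such that $\Delta_n=O(n^{-\gamma(\kappa_*)}\log^3n)$.

Theorem 2 always allows some $\kappa>1$. Thus, for these densities and $d\ge2$, the nearest neighbor estimate on the best possible sample is worse, by a power of $n$, than a kernel estimate on an independent sample. Since $\gamma(\kappa_*)>\gamma$, Theorem 3 shows that monotonicity cannot in general be omitted from Theorem 1. For $\delta=1$, Theorem 1 raises the exponent from $1/4$ to $1/3$ on the line. In the plane it raises it from $1/5$ to $3/13$, whereas kernel estimates reach $1/4$.

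The closest earlier work on arbitrary point sets belongs to discrepancy theory. The largest counting error of $N$ points over balls of all radii is at least of order $N^{1/2-1/(2d)}$, and stratified sampling nearly attains this order (Beck [7]; see [8]). In the plane, Montgomery [9] showed that two radii suffice. The difficulties with one radius are discussed in [10]. On the circle, the related problem of de Bruijn and Erdős on $k$ consecutive gaps is treated in [11].

These results do not yield (ii). A bound on $\Delta_n$ controls essentially one radius at each center, and the Fourier transform of a ball has zeros. Moreover, it gives only an upper bound for the count in one ball and a lower bound for the count in a slightly larger ball. We convert these one-sided bounds into a spectral inequality, and then obtain a second radius from a later stage of the same sequence.

Throughout, $p=(d+1)/2$, so that $\gamma=\gamma(d/p)$. The positive constants $c,C$ depend only on $d,\delta,f$ and, in Theorem 2, on $\kappa$.

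**Proof of Theorem 1** We begin with (i). The construction runs Owen's scrambled van der Corput sequence [12] through a space-filling order, an idea used by He and Owen [13].

Dyadic cubes are half-open and have side at most 1. For a probability measure $G$ and a ball $B$, let $M(B,N)$ be the number of dyadic cubes $Q$, of all sizes, that meet $\partial B$ and have $G(Q)>1/N$.

**Lemma 1** There is a strictly stationary sequence $Y_i$ with marginal law $G$ for which $D_n(A)=\#\{i\le n:Y_i\in A\}-nG(A)$ has the following properties. Almost surely,

$$|D_n(Q)|\le2(1+\log_2n) \tag{4}$$

for all $n$ and all dyadic cubes $Q$, and for all intervals $Q$ if $d=1$. For each ball $B$ of radius at most 1 and each $y>0$,

$$|D_n(B)|\le C\sum_{1\le2^l\le n}\sqrt{y\,(1+M(B,2^l))} \tag{5}$$

except with probability at most $2(1+\log_2n)e^{-y}$. Here $C$ depends only on $d$.

*Proof.* Assign to the unit dyadic cubes disjoint subintervals of $[0,1]$ of lengths $G(Q)$. Divide each interval among the children of its cube according to their masses, and continue. This defines a map $\Phi$ carrying Lebesgue measure to $G$, such that each $\Phi^{-1}(Q)$ is an interval up to a null set. For $d=1$ take $\Phi$ to be the quantile function.

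Let $\zeta(\cdot)$ be independent fair bits indexed by the finite binary words. If $i-1=\sum_{l\ge1}i_l2^{l-1}$ in binary, let $V_i\in[0,1]$ have $l$-th binary digit $i_l+\zeta(i_1,\dots,i_{l-1})$ modulo 2. Put $Y_i=\Phi(V_i)$. The scrambling is a Haar distributed automorphism of the binary tree, and adding one to $i$ acts on the digits by a fixed automorphism. Hence the sequence is stationary.

Split $\{0,\dots,n-1\}$ into blocks $[q2^l,(q+1)2^l)$ with distinct $l$. Apart from their order, the $V_i$ with $i-1$ in one block are independent uniform points, one in each dyadic interval, or stratum, of length $2^{-l}$. An interval cuts at most two strata, which proves (4).

For (5) we may assume $M(B,2^l)<\infty$. Start with the unit cubes meeting $B$, and repeatedly subdivide those counted by $M(B,2^l)$. This leaves at most $C(1+M(B,2^l))$ cubes. Each is contained in $B$, is disjoint from $B$, or has mass at most $2^{-l}$. If $1_B\circ\Phi$ is not a.e. constant on a stratum, the closure of that stratum must contain an endpoint of the interval of one of these cubes. So only $C(1+M(B,2^l))$ strata contribute random terms. Hoeffding's inequality, applied to each block, gives (5). ∎

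**Lemma 2** Let $f\in\mathscr F_\delta$, $nvr^d\ge1$, $k=\lceil nvr^d\rceil\le n$ and $1/n\le\eta\le1$. Call $B=B(x,rt^{-1/d})$ a test ball if $x\in n^{-2/\delta}Z^d$, $t=f(x)\pm\eta$ and $t\ge\eta$. If $n$ is large and every test ball satisfies

$$\big|F_n(B)/|B|-f(x)\big|<\eta, \tag{6}$$

then $\Delta_n\le C(\eta+1/k)$.

*Proof.* Put $\tilde f=(r/a_n)^d$. For $B=B(x,rt^{-1/d})$, the inequalities $\tilde f(x)\ge t$ and $F_n(B)/|B|\ge t$ are equivalent. Therefore $|\tilde f-f|\le2\eta$ on the grid. The function $\tilde f^{-1/d}=a_n/r$ is at least $c$ on the grid and has Lipschitz constant $1/r\le Cn$. Passing to the nearest grid point thus changes both $\tilde f$ and $f$ by $O(1/n)$. Finally, $\hat f_n=\tilde f\,(1+O(1/k))$. ∎

Take the sequence of Lemma 1 for the law with density $f$. Put
$$\varepsilon=(\log n/n)^\gamma,\qquad vr^d=\varepsilon^{1+d/\delta},\qquad \eta=A\varepsilon,$$
where $A\ge1$ will be a large constant. Then $k=\lceil\varepsilon^{-d/p}\log n\rceil$. For large $n$, a test ball has radius $\rho\le C\varepsilon^{1/\delta}$ and satisfies $n\rho^d\ge ck$, with constants independent of $A$. In particular, the mean of $f$ over it is within $C\varepsilon$ of $f(x)$.

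If $d=1$, (4) gives $|D_n(B)|/(n|B|)\le C\log n/k\le C\varepsilon$.

Let $d\ge2$. A cube of mass greater than $1/N$ has side at least $cN^{-1/d}$, and at most $C(1+(\rho/s)^{d-1})$ dyadic cubes of side $s$ meet $\partial B$. Hence
$$M(B,N)\le C\log n+C(N\rho^d)^{(d-1)/d}\qquad(N\le n).$$
Only polynomially many test balls meet a unit dyadic cube of mass greater than $1/n$. To these apply (5), with $y$ a large multiple of $\log n$, and the Borel–Cantelli lemma. For all other test balls, (4) gives $|D_n(B)|\le C\log n$. Thus almost surely, for large $n$, every test ball satisfies
$$\frac{|D_n(B)|}{n|B|}\le C\Big(\frac{\log^2n}{k}+k^{-p/d}\sqrt{\log n}\Big)\le C\varepsilon .$$

In both cases (6) holds when $A$ is large enough, and (i) follows.

We turn to (ii). Until the end of the proof of Theorem 2, $f$ satisfies a and b, $r=r_n=(k_n/(nv))^{1/d}$, and $\varepsilon_0>0$ is a sufficiently small constant.

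**Lemma 3** If $\Delta_n\le\varepsilon\le\varepsilon_0$, then

$$c/\varepsilon\le k\le Cn\varepsilon^{1+d/\delta},\qquad r\le\varepsilon. \tag{7}$$

Moreover, with $r_\pm=(1\pm2\varepsilon)r$,

$$F_n(B(x,r_-))\le vr^d\le F_n(B(x,r_+))\qquad(x\in U). \tag{8}$$

*Proof.* By a, we have $a_n(0)\ge r\varepsilon^{-1/d}$, while $a_n(y)\le r(2\varepsilon)^{-1/d}$ when $|y|=(3\varepsilon)^{1/\delta}$. Since $a_n$ is 1-Lipschitz, $r\le C\varepsilon^{1/d+1/\delta}$. This gives both upper bounds in (7).

By b, we have $r_-<a_n<r_+$ on $U$, which gives (8). It also shows that the $n$ shells with centers $X_i$ and radii $r_\pm$ cover $U$. Hence $|U|\le nv(r_+^d-r_-^d)\le C\varepsilon k$. ∎

For $d=1$, (7) already proves $\Delta_n\ge cn^{-\gamma}$. From now on let $d\ge2$.

The characteristic function of the uniform law on $B(0,1)$ is $\Lambda(|\xi|)$, where $\Lambda(t)=\Gamma(d/2+1)(2/t)^{d/2}J_{d/2}(t)$. Clearly $\Lambda\ge\cos1$ on $[0,1]$. With $\vartheta=(d-1)\pi/4$ and a constant $A_1>0$, the standard Bessel asymptotics give

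$$\Lambda(t)=A_1t^{-p}[\sin(t-\vartheta)+O(1/t)],\qquad \Lambda'(t)=A_1t^{-p}[\cos(t-\vartheta)+O(1/t)]. \tag{9}$$

Also $\Lambda,\Lambda',\Lambda''$ are $O((1+t)^{-p})$. The positive zeros of $J_{d/2}$ are simple, so $|\Lambda|+|\Lambda'|\ge c(1+t)^{-p}$. By Taylor's formula there is therefore $w_0\in(0,1]$ such that

$$|\Lambda(t)|+|\Lambda(t+w)|\ge cw(1+t)^{-p}\qquad(t\ge0,\ 0\le w\le w_0). \tag{10}$$

Fix a nonzero Lipschitz function $\psi:R^d\to[0,1]$ with compact support in $U$, and put
$$\mu=\psi F_n,\qquad \sigma=\mu-\psi\,dx .$$
Fix an even Schwartz probability density $g$ whose Fourier transform $\hat g$ is nonnegative and supported in $B(0,1)$. In particular $g(0)>0$. For $K>0$ put $g_K(x)=K^dg(Kx)$ and
$$\langle\sigma,\sigma'\rangle=\iint g_K(x-y)\,d\sigma(x)\,d\sigma'(y),\qquad S(d\xi)=(2\pi)^{-d}\hat g(\xi/K)|\hat\sigma(\xi)|^2d\xi .$$
The positive measure $S$ is carried by $|\xi|\le K$ and has total mass $\langle\sigma,\sigma\rangle$. If $\mu',\sigma'$ are formed in the same way from any sample, then

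$$|\langle\sigma,\sigma'\rangle-\langle\mu,\mu'\rangle|\le2. \tag{11}$$

Indeed $0\le g_K*\psi\le1$, so each of the three inner products involving $\psi\,dx$ lies in $[0,1]$. The same holds if $\mu'$ and $\sigma'$ are both translated by a vector.

**Lemma 4** Suppose $\Delta_n\le\varepsilon\le\varepsilon_0$, and write $t=r|\xi|$. For every $K>0$,

$$\langle\mu,\mu\rangle\ge cK^d/n, \tag{12}$$

$$\int\Lambda(t)^2\,dS\le C\varepsilon^2\Big(1+\int(1+t)^{1-d}\,dS\Big). \tag{13}$$

*Proof.* Let $u_\pm(x)=\sigma(B(x,r_\pm))/(vr_\pm^d)$. These functions vanish outside $U$. As $r\le\varepsilon$, the function $\psi$ varies by at most $C\varepsilon$ on each of these balls. So (8) gives
$$u_+\ge-C\varepsilon,\qquad u_-\le C\varepsilon .$$
Both functions have integral $\sigma(R^d)$. It follows that $|\sigma(R^d)|\le C\varepsilon$, and then that $\|u_\pm\|_1\le C\varepsilon$.

In particular $\mu(R^d)\ge c$. Keeping only the diagonal terms, as in the Cassels–Montgomery lemma [9], we get
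$$\langle\mu,\mu\rangle\ge n^{-2}g_K(0)\sum_{i\le n}\psi(X_i)^2\ge n^{-1}g_K(0)\,\mu(R^d)^2,$$
which proves (12).

If $a\ge-C\varepsilon$ and $b\le C\varepsilon$, then $ab\le C\varepsilon(|a|+|b|)$. Apply this to $a=u_+*g_K$ and $b=u_-$. By Plancherel's theorem,
$$\int\Lambda((1+2\varepsilon)t)\,\Lambda((1-2\varepsilon)t)\,dS=\int(u_+*g_K)\,u_-\,dx\le C\varepsilon^2 .$$
Each factor on the left differs from $\Lambda(t)$ by at most $C\varepsilon(1+t)^{1-p}$. Their product is therefore at least $\frac12\Lambda(t)^2-C\varepsilon^2(1+t)^{1-d}$, and (13) follows. ∎

Now let $k_n$ be nondecreasing, and suppose that $\Delta_n\le\tau n^{-\gamma}$ for all large $n$, where $0<\tau\le1$. We must show that $\tau\ge c$.

By (7), $r_n\le n^{-\gamma}$ for large $n$. Hence there are arbitrarily large $N$ with $r_{2N}\le2^{-\gamma/2}r_N$. For such an $N$ put
$$\varepsilon=\tau N^{-\gamma},\qquad K=AN^{1/d},\qquad h=w_0/(2K),\qquad T=r_NK .$$
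Using (12), fix the constant $A$ so that $\langle\mu_n,\mu_n\rangle\ge8$ for $N\le n\le2N$. It does not depend on $\tau$ or on the sequences.

Let $I=\lfloor(1-2^{-\gamma/2})r_N/h\rfloor$. For $0\le i\le I$, let $n_i$ be the first $n\ge N$ with $r_n\le r_N-ih$. Then $n_i\le2N$. Monotonicity of $k_n$ gives $r_n\ge(1-1/N)r_{n-1}$ for $n>N$, and $r_N/N<h/2$ for large $N$. Consequently $r_N-ih-h/2<r_{n_i}\le r_N-ih$, so

$$h/2\le r_{n_i}-r_{n_{i+1}}\le3h/2. \tag{14}$$

By (12), the numbers $\mathcal E_n=n^2\langle\mu_n,\mu_n\rangle$ lie between $cNK^d$ and $CN^2K^d$ for $N\le n\le2N$. By (7), $I\ge c\varepsilon^{-1/d}$, which is much larger than $\log N$. So for some $i<I$ we have $\mathcal E_{n_{i+1}}\le2\mathcal E_{n_i}$.

Let $\mu,\sigma,r$ refer to $n_i$, and let $\mu',\sigma',r'$ refer to $n_{i+1}$. Put $E=\langle\mu,\mu\rangle\ge8$, so that $\langle\mu',\mu'\rangle\le2E$. The later sample contains the earlier one and is at most twice as large. Thus $\mu'\ge\mu/2$, and $\langle\mu,\mu'\rangle\ge E/2$. By (11),

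$$\langle\sigma,\sigma'\rangle\ge E/4,\qquad \langle\sigma,\sigma\rangle\le3E,\qquad\langle\sigma',\sigma'\rangle\le3E. \tag{15}$$

We claim that

$$|\Lambda(r|\xi|)|+|\Lambda(r'|\xi|)|\ge cT^{-p}\qquad(|\xi|\le K). \tag{16}$$

Put $t=r'|\xi|\le T$, and note that $T\ge1$ for large $N$. If $t\le1$, the claim follows from $\Lambda(t)\ge\cos1$. Otherwise let $w=(r-r')|\xi|$. By (14), $ct/T\le w\le w_0$, so (10) gives the lower bound $ct^{1-p}/T\ge cT^{-p}$.

By (15) and (16),
$$\frac E4\le CT^p\int\big(|\Lambda(r|\xi|)|+|\Lambda(r'|\xi|)|\big)\,\hat g(\xi/K)\,|\hat\sigma|\,|\hat\sigma'|\,d\xi .$$
For each of the two samples, the right side of (13) is at most $C\varepsilon^2E$. The Cauchy–Schwarz inequality and (15) therefore bound the last integral by $C\varepsilon E$. Hence $\varepsilon T^p\ge c$.

Since $T^d=A^dk_N/v$, this and (7) give
$$c\,\varepsilon^{-d/p}\le k_N\le CN\varepsilon^{1+d/\delta}.$$
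Thus $\varepsilon\ge cN^{-\gamma}$, that is, $\tau\ge c$. Theorem 1 is proved. ∎

**Proof of Theorem 2** Only one sample is now available. In place of a second radius we use the positivity of the distribution of pairwise distances. This is an argument of Delsarte type, similar in spirit to Konyagin's treatment of distances near integers [14].

We may assume $\varepsilon=\Delta_n\le\varepsilon_0$. Choose $\beta$ close to $0$ in $(0,1/2]$ if $d\not\equiv1\pmod8$, and close to $1$ in $(1,2)$ otherwise. With $q=p-1+\beta$ we then have
$$q\le d-1,\qquad \frac{2(d-q)}{d+1-q}=2-\frac4{d+3-2\beta}\ge\kappa .$$
There is a positive integer $j$ such that $\omega=(2j-1)\vartheta+\beta\pi/2$ has $\cos\omega<0$. If $d\equiv1\pmod8$, take $j=1$. Otherwise choose $j$ so that $(2j-1)(d-1)$ is congruent to $2$, $3$ or $4$ modulo 8.

Let $\Omega(|\xi|)$ be the characteristic function of the uniform law on the unit sphere. Its Bessel expansion is
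$$\Omega(t)=A_2t^{1-p}\big[\cos(t-\vartheta)+A_3t^{-1}\sin(t-\vartheta)+O(t^{-2})\big],\qquad A_2>0 .$$
Let $H-2j$ have the gamma distribution with shape $\beta$ and scale 1. Define the bounded function $\Psi(t)=\mathbb E[H^{p-1}\Omega(Ht)]$.

Insert the expansion of $\Omega$ and use $\mathbb Ee^{itH}=e^{2ijt}(1-it)^{-\beta}$. The last two terms in the bracket contribute $O(1/t)$. If $\beta>1$, they contribute $O(t^{-2})$, because one integration by parts gives $\mathbb E[H^{-1}\sin(Ht-\vartheta)]=O(1/t)$. In either case,
$$\Psi(t)=A_2t^{-q}\big[\cos(2j(t-\vartheta)+\omega)+o(1)\big].$$
The function $\cos(2jy+\omega)$ has period $\pi$ and is negative at $y=0$, so it is at most $-c+C\sin^2y$. By (9) there is a constant $t_0\ge2$ such that

$$\Psi(t)\le-ct^{-q}+Ct^{d+1-q}\Lambda(t)^2\qquad(t\ge t_0). \tag{17}$$

Write $t=r|\xi|$ and $T=rK$. The translated form of (11) gives $\int\cos(\xi\cdot y)\,dS\ge-2$ for every $y$. Averaging over spheres and then over $H$, we obtain $\int\Psi(t)\,dS\ge-C$.

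Next, $S\{t\le t_0\}\le C$. To see this, put $\rho=r/t_0\le r_-$. By (8), the function $\sigma(B(x,\rho))/(v\rho^d)$ is bounded by a constant, and it vanishes outside $U$. Its Fourier transform is $\hat\sigma\,\Lambda(t/t_0)$, and $\Lambda(t/t_0)\ge\cos1$ for $t\le t_0$. Plancherel's theorem gives the assertion.

Let $W=\int(1+t)^{-q}dS$. Integrate (17), and use these two facts, (13) and $q\le d-1$. This yields

$$W\le C_1+CT^{d+1-q}\varepsilon^2(1+W), \tag{18}$$

with constants independent of $K$.

Choose $K$ so that $T=Ak^{1/(d-q)}$, where $A\ge1$. By (11) and (12),
$$W\ge(2T)^{-q}(cT^d/k-2)\ge cA^{d-q}-2 .$$
Fix $A$ so large that $W\ge2C_1+1$. Then (18) gives $T^{d+1-q}\varepsilon^2\ge c$, whence $k\ge c\varepsilon^{-\kappa}$. Together with (7), this proves $\varepsilon\ge cn^{-\gamma(\kappa)}$. ∎

**Proof of Theorem 3** Here $p\ge3$, $p+1\le d$, and $\vartheta$ is a multiple of $\pi$. So (9) gives

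$$|\Lambda(t)|\le Ct^{-p}(|\sin t|+1/t)\qquad(t>0). \tag{19}$$

This feature of dimensions $d\equiv1\pmod4$ is familiar from lattice point problems [15]. We exploit it by placing the points on parallel hyperplanes whose spacing nearly divides the diameter of the test balls.

Put $\lambda=(d-1)/(dp)$. Since $\kappa_*=(d-d^{-2})/p$, we have

$$\lambda p+1/d=1,\qquad\lambda(p+1)\ge1,\qquad\kappa_*>d\lambda,\qquad d\kappa_*-\lambda=2(d-1). \tag{20}$$

For $j\ge j_0$, with $j_0$ large, define $h_j,\varepsilon_j,L_j,N_j$ by
$$h_j=2^{-j}=\varepsilon_j^{1/\delta+1/d},\qquad L_j=\varepsilon_j^{1/\delta},\qquad N_j=\lceil\varepsilon_j^{-1/\gamma(\kappa_*)}\rceil .$$
Let $b_j$ be an integer power of 2 within a factor 2 of $h_j\varepsilon_j^\lambda$. Then $N_jh_j^d\asymp\varepsilon_j^{-\kappa_*}$ and $N_jb_j^d\asymp\varepsilon_j^{d\lambda-\kappa_*}\ge1$. Summing geometric series,

$$\sum_{j\le J}N_j\varepsilon_j\le CN_J\varepsilon_J,\qquad\sum_{j\le J}N_jb_j^{\,s}\le CN_Jb_J^{\,s}\quad(0\le s\le d). \tag{21}$$

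Fix a smooth compactly supported $\varphi\ge0$ whose integer translates sum to 1. For $z\in L_jZ^d$ with $f(z)>0$, put
$$\varphi_z(x)=\varphi((x-z)/L_j),\qquad a=b_jf(z)^{-1/d}.$$
Let $\nu_z$ have density $a\varphi_z$ with respect to surface measure on the hyperplanes $x_1\in aZ$. Let $G_j=Z_j^{-1}\sum_zf(z)\nu_z$, where $Z_j$ is the normalizing constant. Poisson summation gives $\nu_z(R^d)=L_j^d(1+O((a/L_j)^d))$. As $f$ has compact support,
$$Z_j=\sum_zf(z)L_j^d+O((b_j/L_j)^d)=1+O(\varepsilon_j).$$

Our sequence consists of successive batches. Batch $j$ is formed by the first $N_j$ points supplied by Lemma 1 for $G_j$. Let $n$ be large and lie in batch $J$, so that $n\asymp N_J$. Take $k_n=\lceil nvh_J^d\rceil$, and apply Lemma 2 with
$$r=h_J,\qquad\varepsilon=\varepsilon_J,\qquad\eta=\varepsilon\log^3n .$$
A test ball $B=B(x,\rho)$, with $\rho=h_Jt^{-1/d}$, satisfies $ch_J\le\rho\le L_J$.

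We first estimate $G_j(B)$ for $j\le J$. Write $2\rho/a=mu$, where $m=2h_J/b_j$ and $u=(f(z)/t)^{1/d}$. By Poisson summation in $x_1$ and Fourier inversion for $\varphi$,
$$\frac1{|B|}\Big|\nu_z(B)-\int_B\varphi_z\Big|\le C\sum_{l\ne0}\int|\hat\varphi(\xi)|\,\big|\Lambda\big(\rho\,|2\pi le_1/a+\xi/L_j|\big)\big|\,d\xi .$$
The argument of $\Lambda$ differs from $t_l=\pi|l|mu$ by at most $\rho|\xi|/L_j\le|\xi|$. By the bound on $\Lambda'$, replacing it with $t_l$ costs at most $C(\rho/L_j)(1+|\xi|)^{p+1}t_l^{-p}$. Also $|\sin t_l|\le\pi|l|\operatorname{dist}(mu,Z)$. Using (19) and $\sum_{l\ge1}l^{1-p}<\infty$, we get

$$\frac{f(z)}{|B|}\Big|\nu_z(B)-\int_B\varphi_z\Big|\le Cf(z)(mu)^{-p}\Big[\operatorname{dist}(mu,Z)+\frac1{mu}+\frac\rho{L_j}\Big]. \tag{22}$$

Note that $f(z)u^{-s}=f(z)^{1-s/d}t^{s/d}$, and that $f(z)$ and $t$ are bounded. The last two terms in (22) therefore contribute at most $Cm^{-p-1}$ and $Cm^{-p}h_J/L_J=Cm^{-p}\varepsilon^{1/d}$.

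If $m<1$, the first term contributes at most $Cm^{-p}\le Cm^{-p-1}$. If $m\ge1$, then $m$ is an integer. For those $z$ for which the support of $\varphi_z$ meets $B$, the first term is then at most a constant times
$$m^{1-p}\,t\,u^{d-p}|u-1|\le m^{1-p}\,t\,|u^d-1|=m^{1-p}|f(z)-t|\le C\varepsilon_j+\eta/m .$$
Only boundedly many $z$ are involved. Since the $\varphi_z$ come from a partition of unity and $f\in\mathscr F_\delta$,
$$\big|G_j(B)/|B|-f(x)\big|\le C\big[\varepsilon_j+\eta m^{-1}+m^{-p-1}+m^{-p}\varepsilon^{1/d}\big].$$
Here $m^{-1}\asymp(b_j/b_J)\varepsilon^\lambda$, and batch $j$ has weight at most $CN_j/N_J$ in $F_n$. By (20) and (21),

$$\big|\mathbb EF_n(B)/|B|-f(x)\big|\le C(\varepsilon+\eta\varepsilon^\lambda)=o(\eta). \tag{23}$$

It remains to bound the fluctuation, for which we estimate $M(B,N_j)$ under $G_j$. Cubes of side greater than $\rho$ contribute $O(\log n)$. A cube of side $s\le\rho$ has mass at most $C(s+b_j)s^{d-1}$. Since $N_jb_j^d\ge c$, its mass can exceed $1/N_j$ only if
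$$s\ge c(N_jb_j)^{-1/(d-1)}\ge c(N_Jb_J)^{-1/(d-1)}.$$

At most $C\rho/b_J$ hyperplanes carry $G_j$-mass within distance $\sqrt d\,\rho$ of $B$. Each of them meets at most $C(\rho/s)^{d-2}$ of the cubes of side $s$ that meet $\partial B$. Indeed, its section of the $\sqrt d\,s$-neighborhood of $\partial B$ has $(d-1)$-dimensional volume at most $Cs\rho^{d-2}$. Summing over dyadic $s$,
$$1+M(B,N_j)\le C\log n+C\rho^{d-1}b_J^{-1}(N_Jb_J)^{(d-2)/(d-1)}.$$
As $\rho\ge ch_J$ and $\kappa_*>1$, the last identity in (20) gives
$$\frac{1+M(B,N_j)}{(n|B|)^2}\le C\varepsilon^{2\kappa_*}\log n+C\Big[\frac{h_J/b_J}{(N_Jh_J^d)^d}\Big]^{1/(d-1)}\le C\varepsilon^2 .$$

The supports of all the $G_j$ lie in one bounded set, which meets only polynomially many test balls. Apply (5) to each of the $O(\log n)$ batches, with $y$ a large multiple of $\log n$. Almost surely, for large $n$, every test ball satisfies
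$$|F_n(B)-\mathbb EF_n(B)|/|B|\le C\varepsilon\log^{5/2}n=o(\eta).$$
With (23), this verifies (6). By Lemma 2, almost every realization of the sequence has the asserted rate. ∎

**Remark.** Theorem 1 determines the exponent but leaves a factor $(\log n)^\gamma$ between its two bounds. For unrestricted $k_n$ and $d\ge2$, the exact exponent is not determined here. In particular, we do not know whether a nonmonotone $k_n$ can improve on (3) when $d\not\equiv1\pmod4$.

## 任意抽样下最近邻密度估计的一致收敛速度

**中文摘要**

本文研究样本点可以任意选取时最近邻密度估计的一致误差。设 $0<\delta\le1$，$\gamma$ 由 (3) 式给出。对每个满足 $\delta$ 阶 Lipschitz 条件的 $d$ 维密度，可构造以它为边缘密度的严平稳序列，并取单调不减的 $k_n$，使误差几乎必然为 $O((\log n/n)^\gamma)$。该类中又有一个固定的密度，使得对一切点列及一切单调不减的 $k_n$，误差都不是 $o(n^{-\gamma})$。

若不要求 $k_n$ 单调，则当 $d\ge2$ 时，对这个密度可达到的指数的上确界仍严格小于 $\delta/(d+2\delta)$；而当 $d=5,9,13,\dots$ 且密度有紧支撑时，指数 $\gamma$ 可以被超过。
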